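# On Cancelling the Effect of Prompt Order for In-context Learning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction of a Transformer in in-context learning (ICL) depends on the order of its $N$ examples. Averaging over all $N!$ orders removes this dependence and never increases the squared loss on exchangeable tasks, but it multiplies the cost of every query. We prove that one order can replace the average. For every fixed-depth Transformer with bounded weights and smooth activations, a polynomial-time algorithm outputs one order, without seeing the query, whose prediction is within $\mathcal O(1/N)$ of the average over all orders. The result covers softmax and linear attention and one-hot, learned and rotary positional encodings. It has no dependence on the width, and a causal mask costs only logarithmic factors. The rate is optimal, and an ensemble of independent random orders needs $\Omega(N)$ forward passes per query to reach it. Such an order can also be found from forward passes on unlabeled queries alone. For the causal gradient-descent Transformer on linear regression, our order attains the asymptotic variance of least squares, and it improves the noiseless risk from $\Theta(1/N)$ to $\tilde{\mathcal O}(1/N^2)$.

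## 1 Introduction

Large language models can learn a task from examples placed in the prompt (Brown et al., 2020). Lu et al. (2022a) showed that the outcome depends strongly on how these examples are arranged, and asked how to find a good arrangement without labeled validation data.

The paper *On the Effect of Positional Encoding for In-context Learning in Transformers*, cited below as [PE], studies this sensitivity theoretically. For linear attention with positional encoding (PE), it bounds the effect of moving $k$ of the $N$ examples by $\mathcal O(k/N)$. A single swap is therefore harmless, but a full reordering can change the prediction by a constant. The bound does not tell a user which order to choose.

For a given model, the natural order-free prediction is the average over all orders. On exchangeable tasks its risk is that of the original model minus the variance caused by order. In practice it is approximated by running several orders for every query. Other remedies alter the mask or the PE, which changes the model, or search for an order heuristically (section A).

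We ask whether the unmodified model, run once on an order fixed before the query arrives, can reproduce the average. A random order does so with error $N^{-1/2}$. We show that the right order does so with error $1/N$, the price that [PE] assigns to a single swap. We know of no earlier guarantee below $N^{-1/2}$ for this problem.

Our contributions are the following:

- We construct one query-independent order that matches the average over all orders to $\mathcal O(1/N)$, with additional logarithmic factors under a causal mask. The examples are arbitrary and the constant is dimension-free (Theorem 3.1).

- We obtain the same rate, in mean square over the queries, from black-box access to the model and unlabeled queries (Theorem 3.2).

- For linear regression, we show that this order removes the statistical loss that a causal mask causes in the standard gradient-descent construction (Theorem 3.3).

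- We prove that the rate is optimal, that the order must depend on the model, and that smoothness is necessary (Theorem 3.4). For ReLU networks we prove a substitute (Theorem 3.5).

## 2 Preliminaries

### 2.1 Transformers

The input has $n=N+1$ tokens $h_1,\dots,h_n\in\mathbb R^D$, where $N\ge2$. Token $i$ attends to the tokens $j\le n_i$. A *bidirectional* model has $n_i=n$, and a *causal* model has $n_i=i$.

**Definition 2.1.** *(Attention layer) A head has query, key and value maps $Q_i,K_i,V_i$, which may depend on the position $i$. Put $s_{ij}=\langle Q_i(h_i),K_j(h_j)\rangle$. At position $i$, a linear head and a softmax head respectively output*

$$\frac1{n_i}\sum_{j\le n_i}s_{ij}V_j(h_j)\qquad\text{and}\qquad\frac{\sum_{j\le n_i}e^{s_{ij}}V_j(h_j)}{\sum_{j\le n_i}e^{s_{ij}}}.$$

*An attention layer adds the outputs of $M$ heads to $h_i$.*

**Definition 2.2.** *(MLP layer) An MLP layer replaces $h_i$ by $h_i+G_i(h_i)$, where $G_i:\mathbb R^D\to\mathbb R^D$.*

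A Transformer has $L$ blocks, each an attention layer followed by an MLP layer. Its output is $o(h_n)$ for a readout $o:\mathbb R^D\to\mathbb R$.

**Assumption 2.1.** *Each map $g$ among $Q_i,K_i,V_i,G_i,o$ is twice continuously differentiable. The norm $\|g(0)\|$ and the operator norms of its first two derivatives are at most $B$. Input tokens and positional vectors have norm at most $B$.*

The assumption covers bounded weight matrices, MLPs of any width with GELU or SiLU activation, and normalizations such as $h/\sqrt{1+\|h\|^2}$.

### 2.2 Positional Encoding

**Absolute positional encoding.** An arbitrary vector $p_i$ is added to token $i$. The concatenated one-hot PE of [PE] is also covered when the layers read the positional block without overwriting it. It then adds one column of a weight matrix to each query, key, value and MLP input. Only these individual columns need to be bounded.

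**Rotary positional embedding.** RoPE (Su et al., 2024) is the case $Q_i(h)=\mathcal R_iQh$ and $K_i(h)=\mathcal R_iKh$, with rotations $\mathcal R_i$. We assume no relation between the maps at different positions.

### 2.3 In-context Learning

Fix examples $z_1,\dots,z_N\in\mathbb R^D$. They may be regression pairs $(x_a,y_a)$, transitions $(x_a,x_{a+1})$ of a dynamical system, or any other vectors. For a permutation $\pi$ of $[N]$ and a query $q$, let $f(\pi,q)$ be the output on the input

$$z_{\pi(1)}+p_1,\ \dots,\ z_{\pi(N)}+p_N,\ q+p_n .$$

With $\sigma$ a uniform permutation, the *average over all orders* is

$$\bar f(q)=\mathbb E_\sigma f(\sigma,q).$$

Set $\Lambda=1$ for bidirectional models and $\Lambda=\log(eN)$ for causal models, and let

$$\epsilon_N=\Lambda^{L+1}/N .$$

For a random vector $X$ we write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We call $X$ *$s$-subgaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{s^2\|\theta\|^2/2}$ for all $\theta$. Unless stated otherwise, $C$ denotes a constant that depends only on $L,M,B$. Running times count real arithmetic operations and evaluations of the model's maps.

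## 3 Main Results

We first state the two lemmas on which the construction rests. We then give the main theorem, apply it to linear regression, and establish its limits.

### 3.1 High Level Approach

With PE, the contribution of example $a$ depends on the position $i$ that it occupies. We therefore work with arrays $u=(u_{ia})_{i,a\in[N]}$ in a Hilbert space, and with the centered sums

$$S_\pi(u)=\sum_iu_{i\pi(i)}-\frac1N\sum_{i,a}u_{ia}.$$

For unit vectors and a uniform permutation, $S_\pi(u)$ can fluctuate by $\sqrt N$ in a given direction. We reduce this to a constant for one chosen array, while keeping every other array under control.

#### 3.1.1 Balancing an Assignment

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Given the inner products of an array $v$ with $\|v_{ia}\|\le1$, one can sample in expected polynomial time a permutation $\pi$ such that:*

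*(a) each $\pi(i)$ is uniform on $[N]$;*

*(b) for every $p\ge2$ and every fixed array $u$ in any Hilbert space,*

$$\|S_\pi(u)\|_p\le C_0\,p\Big(\sum_i|u_i|_p^2\Big)^{1/2},\qquad\text{where }|u_i|_p^p=\frac1N\sum_a\|u_{ia}\|^p;$$

*(c) $S_\pi(v)$ is $C_0$-subgaussian.*

*The uniform permutation also satisfies (a) and (b).*

We call a random permutation *spread* if it satisfies (a) and (b).

#### 3.1.2 One Array Controls Every Query

**Lemma 3.2.** *Under Assumption 2.1, there is an array $v$ with $\|v_{ia}\|\le1$ that depends only on the model and the examples, and whose inner products are computable in polynomial time. For each query $q$ there are a number $f^\circ(q)$ and a vector $\theta(q)$ with $\|\theta(q)\|\le C\epsilon_N$ such that, for every spread $\pi$ and every $p\ge2$,*

$$\big\|f(\pi,q)-f^\circ(q)-\langle\theta(q),S_\pi(v)\rangle\big\|_p\le Cp^2\epsilon_N .$$

The number $f^\circ(q)$ is the output of a *reference run*, in which every position holds every example with weight $1/N$. The array $v$ collects the key–value features of that run. Property (c) controls the linear term. Property (b) controls the second-order terms, which involve arrays that depend on the unknown query. Both lemmas are proved in section B.

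### 3.2 One Order Matches the Average over All Orders

**Theorem 3.1.** *Under Assumption 2.1, a randomized algorithm takes the model and the examples and returns, in expected polynomial time, one order $\pi$ such that for every query $q$ and every $p\ge2$,*

$$\big\|f(\pi,q)-\bar f(q)\big\|_p\le Cp^2\epsilon_N .$$

*The error is thus $\mathcal O(1/N)$ for bidirectional models and $\mathcal O(\log^{L+1}N/N)$ for causal models, uniformly in the width and the PE.*

**Remark 3.1.** By Markov's inequality, with probability $1-\delta$ the order serves any $T$ fixed queries simultaneously with error $C\epsilon_N\log^2(eT/\delta)$. The order does not depend on the readout, so it also serves every logit of a classifier. Sorting the examples first and fixing the random seed makes the whole procedure exactly permutation invariant. Examples consisting of a bounded number of tokens are covered by Remark B.1.

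**Corollary 3.1.** *Let $(z_1,\dots,z_N,q,y)$ have a law that is invariant under permuting the examples, with $\mathbb Ey^2<\infty$. Let $R_{\rm given}$, $R_{\rm avg}$ and $R_\pi$ be the mean squared errors for predicting $y$ with the given order, with $\bar f$, and with the order of Theorem 3.1. Then*

$$R_{\rm avg}=R_{\rm given}-\mathbb E\operatorname{Var}_\sigma f(\sigma,q),\qquad\big|\sqrt{R_\pi}-\sqrt{R_{\rm avg}}\big|\le C\epsilon_N .$$

Theorem 3.1 reads the weights. The next theorem needs only the model's outputs.

**Theorem 3.2.** *Under Assumption 2.1, let $\nu$ be any distribution of queries. Using samples from $\nu$, $\mathcal O(N^5\log^2N)$ evaluations of $f$ and expected polynomial time, an algorithm returns one order $\pi$ with*

$$\mathbb E\,\mathbb E_{q\sim\nu}\big(f(\pi,q)-\bar f(q)\big)^2\le C\epsilon_N^2 .$$

*The algorithm is given no query labels and no information about the weights, the depth, the mask or the PE.*

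This cost is paid once per prompt. Each later query takes one ordinary forward pass. The proofs are in section C.

### 3.3 Order Effect on Linear Regression

Let the inputs $x_a$ and the query input $x$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, where $d\ge2$. Let $y_a=\langle w,x_a\rangle+\zeta_a$. The noise is i.i.d., bounded, centered and independent of the inputs, with variance $\tau^2$. The tokens are $(x_a,y_a)$ and $(x,0)$.

We take the gradient-descent construction of von Oswald et al. (2023), with unit step size and a causal mask. Each of its $L$ layers performs

$$y_i\leftarrow y_i-\frac1i\sum_{j\le i}\langle x_i,x_j\rangle y_j ,$$

and the output is minus the label coordinate of the query token. Errors are measured against $\langle w,x\rangle$.

**Theorem 3.3.** *Fix $d$, $w$, the noise law and $L\ge2$. As $N\to\infty$,*

$$R_{\rm given}=\frac{Ld\tau^2+(d-1)\|w\|^2+o(1)}N,\qquad\sqrt{R_\pi}=\tau\sqrt{\frac dN}+\mathcal O\Big(\frac{\log^{L+1}N}N\Big).$$

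**Remark 3.2.** In the order in which the data are drawn, depth multiplies the noise term and does not reduce the signal term. After reordering, the same weights attain $d\tau^2/N$, the asymptotic variance of least squares. For noiseless regression with $w\ne0$, the task studied in [PE], the risk falls from $\Theta(1/N)$ to $\tilde{\mathcal O}(1/N^2)$. The proof is in section D.

### 3.4 Limits of Reordering

**Theorem 3.4.** *For every even $N$, there are $N$ examples and a family of one-layer linear-attention models with $B=1$ for which the following hold.*

*(a) For one model, every order has error $1/(N+1)$.*

*(b) Every random order whose law does not depend on the model has root mean square error at least $\sqrt N/(N+1)$ for some model.*

*(c) For one model, the mean over $J$ independent uniform orders has root mean square error $\Theta(1/\sqrt{JN})$.*

*(d) If a ReLU is applied to the output of the model in (c), there are two queries such that every order has error $\Omega(N^{-1/2})$ on one of them.*

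Here errors are measured from $\bar f$. Part (d) shows that Theorem 3.1 is false for ReLU networks. For these networks, one order still reproduces the permutation-invariant reference output.

**Theorem 3.5.** *Suppose that Assumption 2.1 holds, except that the maps $G_i$ are only $B$-Lipschitz with $\|G_i(0)\|\le B$. Then the algorithm of Theorem 3.1 satisfies, for every query $q$,*

$$\|f(\pi,q)-f^\circ(q)\|_2\le\frac{C\Lambda^L\sqrt{D\log N}}N,\qquad\text{and}\qquad|f^\circ(q)-\bar f(q)|\le\frac C{\sqrt N}.$$

The proofs are in section E.

## 4 Conclusion

For a smooth Transformer with bounded weights, a bad order can move the prediction by a constant, and a random order by $N^{-1/2}$. A well-chosen order moves it by only $\tilde{\mathcal O}(1/N)$ from the average over all orders. The statistical benefit of permutation invariance is therefore available from the unmodified model at one forward pass per query.

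Our results are theoretical, and we ran no experiments. The constant $C$ grows rapidly with the depth and the weight bound, so the bounds are informative when attention is spread over many examples. The ordering algorithms are polynomial but not tuned for practice.

## A Related Work

**In-context Learning.** Lu et al. (2022a) and Bhope et al. (2025) select orders by scoring the model's outputs. Averaging over permutations is known as Janossy pooling (Murphy et al., 2019). Recent work studies ensembles of cyclic or balanced orders, as well as training-time remedies (Zhang, 2026; Fitas, 2026; Liu et al., 2026). Ding et al. (2024) showed that the causal gradient-descent Transformer is suboptimal for regression. Theorem 3.3 computes the loss at fixed depth and removes it by reordering.

**Positional Encoding.** Our starting point is the $\mathcal O(k/N)$ bound of [PE], although our proofs do not use it. Chen et al. (2023), McIlroy-Young et al. (2024) and Zhang et al. (2024) obtain invariance by changing the PE, the mask or the inference procedure. We change only the order.

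**Discrepancy Theory.** Our main external tool is the Gram–Schmidt walk (Bansal et al., 2018), which makes the theorem of Banaszczyk (1998) algorithmic. Appending unit vectors to keep the signs nearly independent is an idea of Harshaw et al. (2024), and repeated halving is standard in thinning (Dwivedi and Mackey, 2024).

The closest work in spirit is GraB (Lu et al., 2022b), which orders data for SGD by balancing one vector per example. PE forces us to balance one vector per position–example pair. For such arrays in the unit $\ell_1$ ball of $\mathbb R^k$, Hogan et al. (2026) find an assignment with $\ell_1$ error $\mathcal O(k^2)$. We need a bound free of the dimension, because softmax features are infinite-dimensional.

Carrell et al. (2025) use essentially the same key–value kernel as we do, in order to subsample a single attention layer. The reference run is a finite version of mean-field masked attention (Castin et al., 2024). The convex program in section C is a factorization-norm program in the style of Matoušek et al. (2020).

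## B Proofs for Section 3.1

### B.1 Useful Lemmas for Balancing

Constants in sections B.1 and B.2 are absolute.

**Lemma B.1** (Bansal et al., 2018, Theorem 1.3). *Given vectors $u_1,\dots,u_m$ of norm at most $1$, a polynomial-time randomized algorithm outputs signs $\varepsilon_k\in\{\pm1\}$ such that $\sum_k\varepsilon_ku_k$ is $\sqrt{40}$-subgaussian.*

An $s$-subgaussian vector $X$ has mean zero and satisfies $\|\langle\theta,X\rangle\|_p\le C\sqrt p\,s\|\theta\|$. For a sum of conditionally subgaussian increments, the squared parameters add. If a sign vector $\varepsilon$ is $C$-subgaussian, then for Hilbert space vectors $u_k$ and $p\ge2$,

$$\Big\|\sum_k\varepsilon_ku_k\Big\|_p\le C\sqrt p\Big(\sum_k\|u_k\|^2\Big)^{1/2}.\tag{1}$$

To see this, expand the squared norm in an orthonormal basis and apply the triangle inequality in $L^{p/2}$.

The next lemma is a distributional form of Theorem 1.6 of Bansal et al. (2018).

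**Lemma B.2.** *Let $\Omega_1,\dots,\Omega_m$ be finite sets. Let $X_k$ be a Hilbert-valued function on $\Omega_k$ with average zero and $\|X_k\|\le\rho$. One can sample $(\omega_1,\dots,\omega_m)$ in polynomial time so that $\sum_kX_k(\omega_k)$ is $C\rho$-subgaussian. Moreover, for all Hilbert-valued functions $Y_k$ with average zero, the sum $\sum_kY_k(\omega_k)$ has mean zero and*

$$\Big\|\sum_kY_k(\omega_k)\Big\|_p\le C\sqrt p\,y,\qquad\text{where }y^2=\sum_k\max\|Y_k\|^2 .$$

*Proof.* Let $t_0$ be the least power of two with $t_0\ge m$. Draw $t_0$ independent uniform candidates from each $\Omega_k$.

Suppose that $t\ge2$ candidates remain for each $k$, and pair them up. To a pair $(\omega,\omega')$ from $\Omega_k$ associate the vector

$$2^{-1/2}\Big(\frac{X_k(\omega)-X_k(\omega')}{2\rho},\ \mathbf e\Big),$$

where the unit vectors $\mathbf e$ of different pairs are orthogonal. Apply Lemma B.1 to all pairs together. Keep $\omega$ if its sign is $+1$, and $\omega'$ otherwise. Repeat until one candidate $\omega_k$ remains for each $k$.

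Let $A_t(Y)$ be the sum over $k$ of the average of $Y_k$ over its $t$ remaining candidates. Then

$$A_{t/2}(Y)-A_t(Y)=\frac1t\sum_{\text{pairs}}\varepsilon\,\big(Y_k(\omega)-Y_k(\omega')\big).$$

Condition on the past. For $Y=X$ this increment is $C\rho/t$-subgaussian, by the first component of the vectors. By the second component, the sign vector is $C$-subgaussian. So for every $Y$ the increment has mean zero, and by (1) its $L^p$ norm is at most $C\sqrt{p/t}\,y$.

The initial value $A_{t_0}(X)$ is a sum of $mt_0$ independent centered vectors of norm at most $\rho/t_0$. It is $\rho$-subgaussian by Hoeffding's lemma. The value $A_{t_0}(Y)$ has mean zero, and symmetrization and (1) bound its $L^p$ norm by $C\sqrt{p/t_0}\,y$. Summing over $t$ proves the lemma. $\square$

### B.2 Proof of Lemma 3.1

We maintain a partition into *blocks* $(I,A)$, where $I$ is a set of positions, $A$ is a set of examples and $|I|=|A|$. We start from $([N],[N])$. At each stage, every block of size $b\ge2$ is split into $(I_+,A_+)$ and $(I_-,A_-)$, of sizes $b_+=\lceil b/2\rceil$ and $b_-=\lfloor b/2\rfloor$. The final blocks have size one and define $\pi$.

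At stage $s\ge0$, all sizes are $N_s=\lceil N/2^s\rceil$ or $N_s-1$. Over the stages that are performed, $\sum_sN_s^{-1/2}\le C$. For an array $u$, put

$$M_s(u)=\sum_{(I,A)}\ \sum_{i\in I}\operatorname{avg}_{a\in A}u_{ia}.$$

The total change of $M_s(u)$ over all stages is $S_\pi(u)$. A block that is split contributes

$$\sum_{i\in I}\Big(\mathbf 1\{i\in I_+\}-\frac{b_+}b\Big)\Delta_i(u),\qquad\Delta_i(u)=\operatorname{avg}_{a\in A_+}u_{ia}-\operatorname{avg}_{a\in A_-}u_{ia},\tag{2}$$

to $M_{s+1}(u)-M_s(u)$. Set $\Delta_i=0$ in blocks of size one.

**1. Splitting the examples.** A uniform split of $A$ can be generated by pairing its elements at random and separating each pair by an independent sign. If $b$ is odd, the unpaired element goes to $A_+$. Then $b_-\Delta_i(u)$ is a signed sum of pair differences plus a vector of norm at most $2\max_{a\in A}\|u_{ia}\|$. By (1), conditionally on the past,

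$$\|\Delta_i(u)\|_p\le\frac{C\sqrt p}b\Big(\sum_{a\in A}\|u_{ia}\|^2\Big)^{1/2}\le C\sqrt{\frac pb}\,\big(\operatorname{avg}_{a\in A}\|u_{ia}\|^p\big)^{1/p}.\tag{3}$$

Take $u=v$ and $p=4$. Markov's inequality and a union bound give an absolute constant $C_1$ such that

$$\max_{i\in I}\|\Delta_i(v)\|\le C_1b^{-1/4}\tag{4}$$

with probability at least $1/2$. In each block separately, resample until (4) holds. This conditioning at most doubles every moment, so (3) remains valid for every $u$.

**2. Splitting the positions.** We make two calls to Lemma B.2, each covering all blocks of the stage.

The first call selects, in every odd block being split, a position $i_0$ to be placed in $I_+$. Its function is

$$X(i_0)=\tfrac12\big(\Delta_{i_0}(v)-\operatorname{avg}_{i\in I}\Delta_i(v)\big).$$

We then pair the remaining positions within each block. The second call selects a sign $\omega$ for each pair $(i,i')$, with function

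$$X(\omega)=\tfrac\omega2\big(\Delta_i(v)-\Delta_{i'}(v)\big).$$

We put $i$ in $I_+$ and $i'$ in $I_-$ if $\omega=1$, and do the reverse otherwise.

For odd $b$ we have $b_+/b=1/2+1/(2b)$. Hence the selected values in a block add up to (2) with $u=v$. For any other array $u$, the same formulas define functions $Y$ with average zero whose selected values add up to (2).

**3. Verifying the properties.** By (4), each call contributes a conditionally $CN_s^{-1/4}$-subgaussian increment to $S_\pi(v)$. The squared parameters have bounded sum, which proves (c).

By Lemma B.2, $M_s(u)$ is a martingale for every $u$. Indicator arrays give (a). The martingale property also shows that $\operatorname{avg}_{a\in A}\|u_{ia}\|^p$, taken in the block that contains $i$, has expectation $|u_i|_p^p$. So (3) gives, unconditionally,

$$\|\Delta_i(u)\|_p\le C\sqrt{p/N_s}\,|u_i|_p .$$

In both calls $y^2\le\sum_i\|\Delta_i(u)\|^2$. Lemma B.2 and the triangle inequality in $L^{p/2}$ now yield

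$$\|M_{s+1}(u)-M_s(u)\|_p\le CpN_s^{-1/2}\Big(\sum_i|u_i|_p^2\Big)^{1/2}.$$

Summing over $s$ proves (b).

Finally, if $\sigma$ is uniform and independent of $\pi$, then $\sigma\circ\pi$ is uniform. Conditionally on $\sigma$, apply (b) to the array $(u_{i\sigma(a)})$, which has the same values $|u_i|_p$. This proves (b) for the uniform permutation. $\square$

### B.3 Attention as Pooling

**Lemma B.3.** *The states $h_i^l$ after $l$ blocks satisfy*

$$h_i^{l+1}=F_i^l(h_i^l,m_i^l),\qquad m_i^l=\frac1{n_i}\sum_{j\le n_i}\phi_j^l(h_j^l),$$

*where $\phi_j^l$ takes values in a Hilbert space. There are balls $\mathcal X_l,\mathcal Y_l$ centered at the origin, of radius at most $C$, such that $\mathcal X_0$ contains the inputs, $\phi_j^l(\mathcal X_l)\subset\mathcal Y_l$ and $F_i^l(\mathcal X_l\times\mathcal Y_l)\subset\mathcal X_{l+1}$. On these balls, the first two derivatives of $\phi_j^l$ and $F_i^l$ are bounded by $C$.*

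*Proof.* Let $\mathcal X_0$ have radius $2B$. Given $\mathcal X_l$, all queries, keys and values on it have norm at most some $\rho\le C$. Define

$$e(u)=\bigoplus_{r\ge0}\frac{u^{\otimes r}}{\sqrt{r!}},\qquad\text{so that }\langle e(u),e(u')\rangle=e^{\langle u,u'\rangle}.$$

On the ball of radius $\rho$, the map $e$ and its first two derivatives have squared norm at most $\sum_r(1+r)^4(1+\rho)^{2r}/r!$. This bound does not depend on the dimension.

A softmax head uses the feature $e(K_j(h))\otimes(1,V_j(h))$. Contracting the pooled feature with $e(Q_i(h_i))$ gives a pair $(s,u)\in\mathbb R\times\mathbb R^D$. In every actual run $s\ge e^{-\rho^2}$, and the head outputs $u/s$. We write this output as $\chi(s)u$, where $\chi$ is a smooth function that equals $1/s$ for $s\ge e^{-\rho^2}/2$ and is bounded by $C$ together with its first two derivatives. A linear head uses the feature $K_j(h)\otimes V_j(h)$, contracted with $Q_i(h_i)$.

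Let $\phi_j^l$ be the direct sum of the features of the $M$ heads, and let $\mathcal Y_l$ contain its image. Then

$$F_i^l(h,m)=\Psi_i^l\big(h,\Gamma_i^l(h)m\big).\tag{5}$$

Here $\Gamma_i^l(h)$ is the contraction, a linear map of norm at most $C$ into a space of dimension at most $M(D+1)$. The map $\Psi_i^l$ adds the head outputs to $h$ and applies the MLP layer. The product and chain rules give the stated bounds, and we let $\mathcal X_{l+1}$ contain the image. $\square$

**Remark B.1.** Lemma 3.2 uses only this pooling form. The form also holds when each example has $T$ tokens, with constants depending on $T$. Stack the tokens of an example into one state and let $\phi_j^l$ sum their features. The map $F_i^l$ subtracts the features of masked tokens of its own example and rescales by $n_i$ divided by the number of visible tokens, a factor at most $1$. Heads that attend only within an example are part of $F_i^l$.

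### B.4 Proof of Lemma 3.2

We extend arrays by a row $i=n$ that is constant in $a$, so the value of $\pi(n)$ is irrelevant. Write $J_i=\{1,\dots,\min(n_i,N)\}$.

**1. The reference run and the array.** Put $\bar h_{ia}^0=z_a+p_i$ for $i\le N$, and $\bar h_{na}^0=q+p_n$. Recursively define

$$\phi_{ja}^l=\phi_j^l(\bar h_{ja}^l),\qquad\bar\phi_j^l=\operatorname{avg}_a\phi_{ja}^l,\qquad\bar m_i^l=\frac1{n_i}\sum_{j\in J_i}\bar\phi_j^l,\qquad\bar h_{ia}^{l+1}=F_i^l(\bar h_{ia}^l,\bar m_i^l).$$

All these points lie in the balls of Lemma B.3. The rows $i\le N$ do not depend on $q$. Set $f^\circ(q)=o(\bar h_{n1}^L)$.

For a bidirectional model, let $\mathcal D=\{[N]\}$. For a causal model, let $\mathcal D$ consist of the dyadic intervals $(r2^s,(r+1)2^s]$ contained in $[N]$. Each position lies in at most $C\Lambda$ members of $\mathcal D$, and each $J_i$ is a disjoint union of at most $C\Lambda$ members. Define

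$$v_{ja}=(C_2\Lambda)^{-1/2}\bigoplus_{l<L}\ \bigoplus_{I\in\mathcal D}\mathbf 1\{j\in I\}\,\phi_{ja}^l,$$

with $C_2\le C$ large enough that $\|v_{ja}\|\le1$. The reference states and the inner products of $v$ require only polynomially many evaluations of the kernels in Lemma B.3.

Let $\xi_i^l=n_i^{-1}\sum_{j\in J_i}(\phi^l_{j\pi(j)}-\bar\phi_j^l)$. Decomposing $J_i$ shows that for every vector $b$ there is a vector $\theta$, not depending on $\pi$, with

$$\langle b,\xi_i^l\rangle=\langle\theta,S_\pi(v)\rangle,\qquad\|\theta\|\le C\Lambda\|b\|/n_i.\tag{6}$$

**2. Square-root estimates.** Let $\pi$ be spread. Define

$$\delta_i^l=h_i^l-\bar h^l_{i\pi(i)},\qquad\mu_i^l=m_i^l-\bar m_i^l=\frac1{n_i}\sum_{j\le n_i}\eta_j^l,$$

where $\eta_j^l=\phi_j^l(h_j^l)-\bar\phi_j^l$ for $j\le N$ and $\eta_n^l=\phi_n^l(h_n^l)$. We claim that for all $p\ge2$ and all intervals $I\subset[n]$,

$$\|\delta_i^l\|_p\le\frac{Cp}{\sqrt{n_i}},\qquad\Big\|\sum_{j\in I}\eta_j^l\Big\|_p\le Cp\sqrt{|I|},\qquad\|\mu_i^l\|_p\le\frac{Cp}{\sqrt{n_i}}.\tag{7}$$

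The first bound holds for $l=0$, since $\delta^0=0$. Assume it for $l$. The sum $\sum_{j\in I}\eta_j^l$ differs from $S_\pi\big((\mathbf 1\{j\in I\}\phi^l_{ja})\big)$ by at most $C(1+\sum_{j\in I}\|\delta_j^l\|)$. Property (b) and $\sum_{j\in I}n_j^{-1/2}\le2\sqrt{|I|}$ give the second bound. The third is the case $I=[n_i]$. Finally, $\|\delta_i^{l+1}\|\le C(\|\delta_i^l\|+\|\mu_i^l\|)$ closes the induction.

**3. Moving back by one layer.** Let $\alpha_i=1/N$ for $i\le N$ and $\alpha_n=1$. For both masks,

$$\sum_{i\le n}\frac1{n_i}\le C\Lambda,\qquad\sum_{i\le n}\frac{\alpha_i}{n_i}\le\frac{C\Lambda}N.\tag{8}$$

Call a deterministic array $g$ *$\gamma$-bounded* if $\|g_{ia}\|\le\gamma\alpha_i$ for all $i\le n$. Put $E_l(g)=\sum_{i\le n}\langle g_{i\pi(i)},\delta_i^l\rangle$.

We claim that for every $\gamma$-bounded $g$ there are a $C\Lambda\gamma$-bounded array $g'$ and a vector $\theta$, not depending on $\pi$ or its law, with

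$$\|\theta\|\le\frac{C\Lambda^2\gamma}N,\qquad\big\|E_{l+1}(g)-E_l(g')-\langle\theta,S_\pi(v)\rangle\big\|_p\le\frac{Cp^2\Lambda^2\gamma}N.\tag{9}$$

Call a term *negligible* if its $L^p$ norm is at most $Cp^2\Lambda^2\gamma/N$. We drop the superscript $l$.

Let $U_{ia}$ and $W_{ia}$ be the two partial derivatives of $F_i$ at $(\bar h_{ia},\bar m_i)$. Taylor's theorem gives

$$\delta_i^{l+1}=U_{i\pi(i)}\delta_i+W_{i\pi(i)}\mu_i+\mathcal O(\|\delta_i\|^2+\|\mu_i\|^2).$$

By (7) with exponent $2p$ and by (8), the remainders make a negligible contribution to $E_{l+1}(g)$.

Put $b_{ia}=W_{ia}^*g_{ia}$, $\bar b_i=\operatorname{avg}_ab_{ia}$ and $\beta_i=b_{i\pi(i)}-\bar b_i$. These vectors have norm at most $C\gamma\alpha_i$, and $\beta_n=0$. Up to a negligible term,

$$E_{l+1}(g)=\sum_{i\le n}\langle U_{i\pi(i)}^*g_{i\pi(i)},\delta_i\rangle+\sum_{i\le n}\langle\bar b_i,\mu_i\rangle+\sum_{i\le N}\langle\beta_i,\mu_i\rangle.\tag{10}$$

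Consider the second sum. Let $P_{ja}$ be the derivative of $\phi_j$ at $\bar h_{ja}$. Then

$$\mu_i=\xi_i+\frac1{n_i}\sum_{j\in J_i}P_{j\pi(j)}\delta_j+\mathcal O\Big(\frac{1+\sum_{j\in J_i}\|\delta_j\|^2}{n_i}\Big),$$

where the $1$ accounts for the feature of the query token. The three parts contribute as follows.

- By (6) and (8), the terms $\xi_i$ contribute $\langle\theta,S_\pi(v)\rangle$ with $\|\theta\|\le C\Lambda^2\gamma/N$.
- The middle terms contribute $\sum_{j\le N}\langle P_{j\pi(j)}^*c_j,\delta_j\rangle$, where $c_j=\sum_{i:\,j\in J_i}\bar b_i/n_i$. By (8), $\|c_j\|\le C\Lambda\gamma/N$.
- The remainder has $L^p$ norm at most $Cp^2\Lambda/n_i$, so its contribution is negligible.

Set $c_n=0$ and $g'_{ja}=U_{ja}^*g_{ja}+P_{ja}^*c_j$. This array is $C\Lambda\gamma$-bounded. To prove (9), it remains to show that the third sum in (10) is negligible.

**4. The product of two fluctuations.** In a bidirectional model $\mu_i=\mu_1$ for all $i$, so the sum equals $\langle S_\pi(b),\mu_1\rangle$. By (b) and (7), the two factors have $L^{2p}$ norms at most $Cp\gamma/\sqrt N$ and $Cp/\sqrt N$. Hölder's inequality finishes this case.

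In a causal model the sum is $\sum_{j\le i\le N}\langle\beta_i/i,\eta_j\rangle$. The terms with $j=i$ total at most $C\gamma\Lambda/N$. The pairs with $j<i$ are partitioned into the nonempty rectangles $I\times I'$ with

$$I=\big(2r2^s,(2r+1)2^s\big],\qquad I'=\big((2r+1)2^s,(2r+2)2^s\big]\cap[N],$$

where $0\le s\le\log_2N$ and $0\le r\le N$. By (b) and (7),

$$\Big\|\sum_{i\in I'}\frac{\beta_i}i\Big\|_{2p}\le\frac{Cp\gamma\,2^{s/2}}{N(2r+1)2^s},\qquad\Big\|\sum_{j\in I}\eta_j\Big\|_{2p}\le Cp\,2^{s/2}.$$

One rectangle therefore contributes at most $Cp^2\gamma/(N(2r+1))$ in $L^p$. Summing over $r$ and $s$ gives $Cp^2\gamma\Lambda^2/N$. This proves (9).

**5. Iterating over the layers.** We have

$$f(\pi,q)-f^\circ(q)=\langle\nabla o(\bar h_{n1}^L),\delta_n^L\rangle+\mathcal O(\|\delta_n^L\|^2).$$

The remainder has $L^p$ norm at most $Cp^2/N$. The first term is $E_L(g)$ for a $B$-bounded array $g$ supported on row $n$. Apply (9) $L$ times. In each application $\gamma\le C\Lambda^{L-1}$, and at the end $E_0=0$. Taking $\theta(q)$ to be the sum of the $L$ vectors obtained proves the lemma. $\square$

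## C Proofs for Section 3.2

### C.1 Proof of Theorem 3.1 and Corollary 3.1

A uniform permutation $\sigma$ is spread, and $\mathbb ES_\sigma(v)=0$. Taking expectations in Lemma 3.2 gives

$$|\bar f(q)-f^\circ(q)|\le C\epsilon_N.\tag{11}$$

The algorithm applies Lemma 3.1 to the array $v$ of Lemma 3.2. The resulting $\pi$ is spread, and property (c) gives $\|\langle\theta(q),S_\pi(v)\rangle\|_p\le C\sqrt p\,\epsilon_N$. Together with Lemma 3.2 and (11), this proves the theorem.

For the corollary, exchangeability gives $R_{\rm given}=\mathbb E(f(\sigma,q)-y)^2$ with $\sigma$ independent of the data. The bias–variance decomposition in $\sigma$ gives the identity. The inequality follows from Theorem 3.1, applied conditionally on the data, and the triangle inequality in $L^2$. $\square$

### C.2 Proof of Theorem 3.2

**1. The algorithm.** Draw $T=\lceil16N^3\log N\rceil$ queries $q_t\sim\nu$ and $J=\lceil32N^2\log N\rceil$ uniform permutations $\sigma_j$, all independently. Evaluate every $f(\sigma_j,q_t)$. Minimize

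$$\Phi=\frac1T\sum_t\Big[\|\hat\theta_t\|^2+\frac1J\sum_j\big(f(\sigma_j,q_t)-\hat c_t-\langle\hat\theta_t,S_{\sigma_j}(\hat v)\rangle\big)^2\Big]$$

over numbers $\hat c_t$ and vectors $\hat\theta_t,\hat v_{ia}$ with $\|\hat v_{ia}\|\le1$. In terms of $\hat c$ and the Gram matrix of the vectors, this is a semidefinite program with a convex quadratic objective. Solve it to additive accuracy $N^{-2}$. Return the permutation $\pi$ given by Lemma 3.1 for $\hat v$.

The triple $(f^\circ(q_t),\theta(q_t),v)$ of Lemma 3.2 is feasible, and its objective $\Phi^\circ$ satisfies $\mathbb E\Phi^\circ\le C\epsilon_N^2$. The computed solution has $\Phi\le\Phi^\circ+N^{-2}$.

**2. From sampled orders to all orders.** Let $\mathcal A$ be the space of functions $g(\sigma)=c+S_\sigma(u)$ with $u$ a real array. Its dimension is $r\le N^2$. Adding a constant to a row or column of $u$ does not change $S_\sigma(u)$, so we may take all row and column sums to be zero. The variance formula of Hoeffding (1951) then gives

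$$\mathbb E_\sigma g(\sigma)^2=c^2+\frac1{N-1}\sum_{i,a}u_{ia}^2.$$

By property (b) with $p=2$, every spread $\pi$ therefore satisfies

$$\mathbb ES_\pi(u)^2\le C\,\mathbb E_\sigma g(\sigma)^2.\tag{12}$$

Let $\psi(\sigma)\in\mathbb R^r$ list an orthonormal basis of $\mathcal A$. The space $\mathcal A$ is invariant under translations of the symmetric group. Hence $\|\psi(\sigma)\|^2$ is constant, and it equals its mean $r$.

The matrix Chernoff bound (Tropp, 2012) applies to $J$ independent positive semidefinite $r\times r$ matrices with mean the identity and norm at most $r$. It states that their average has least eigenvalue below $1/2$ with probability at most $re^{-J/(8r)}$. Applying it to $\psi(\sigma_j)\psi(\sigma_j)^\top$, we find that with probability at least $1-N^{-2}$,

$$\mathbb E_\sigma g(\sigma)^2\le\frac2J\sum_jg(\sigma_j)^2\qquad\text{for all }g\in\mathcal A.\tag{13}$$

**3. The error on the sampled queries.** Condition on the samples and assume (13). Choose real arrays $u^t$ with

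$$S_\sigma(u^t)=\langle\hat\theta_t,S_\sigma(\hat v)\rangle-\langle\theta(q_t),S_\sigma(v)\rangle\quad\text{for all }\sigma,$$

and put $g_t(\sigma)=\hat c_t-f^\circ(q_t)+S_\sigma(u^t)$. The function $g_t$ is the difference of the residuals of the two feasible triples. Hence

$$\frac1{TJ}\sum_{t,j}g_t(\sigma_j)^2\le2\Phi+2\Phi^\circ .$$

By (12) and (13), $\frac1T\sum_t\mathbb E_\pi S_\pi(u^t)^2\le C(\Phi+\Phi^\circ)$. By property (c), $\frac1T\sum_t\mathbb E_\pi\langle\hat\theta_t,S_\pi(\hat v)\rangle^2\le C\Phi$.

The conditional law of $\pi$ is spread. By Lemma 3.2 and (11), the error $f(\pi,q_t)-\bar f(q_t)$ is within $C\epsilon_N$ in $L^2$ of

$$\langle\hat\theta_t,S_\pi(\hat v)\rangle-S_\pi(u^t).$$

Write $\ell(\pi,q)=(f(\pi,q)-\bar f(q))^2$. This loss is bounded by a constant $C_3\le C$, so the failure of (13) costs at most $C_3N^{-2}$ in expectation. Altogether,

$$\mathbb E\,\frac1T\sum_t\ell(\pi,q_t)\le C\epsilon_N^2 .$$

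**4. From sampled queries to $\nu$.** Fix an order whose mean loss under $\nu$ is at least $C_3N^{-2}$. By the scalar Chernoff bound, its empirical loss is below half of its mean with probability at most $e^{-T/(8N^2)}\le N^{-2N}$. A union bound over the $N!$ orders shows that, with probability at least $1-N^{-2}$,

$$\mathbb E_{q\sim\nu}\ell(\pi,q)\le\frac2T\sum_t\ell(\pi,q_t)+C_3N^{-2}.$$

Taking expectations completes the proof. $\square$

## D Proofs for Section 3.3

*Proof of Theorem 3.3.* Constants here may depend on $d$, $w$, $L$ and the noise law. The model satisfies Assumption 2.1 with $B$ independent of $N$.

**1. The recursion.** Consider the given order. Set $x_n=x$ and $\zeta_n=-\langle w,x\rangle$, and let $Z_j=x_jx_j^\top-\mathrm I$. Let $\mathsf C$ be the Cesàro operator, $(\mathsf Cu)_i=i^{-1}\sum_{j\le i}u_j$.

By induction, the label coordinate of token $i$ after $l$ layers is $\zeta_i-\langle x_i,e_i^l\rangle$, where $e_i^0=-w$ and

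$$e^{l+1}=(\mathrm I-\mathsf C)e^l+\mathsf C(\zeta x)-\mathsf C(Ze^l).$$

Here $\zeta x$ and $Ze^l$ denote the sequences $(\zeta_jx_j)$ and $(Z_je_j^l)$. The prediction error is $\langle x,e_n^L\rangle$. Since $\mathrm I-\mathsf C$ annihilates constant sequences,

$$e^L=\sum_{l=0}^{L-1}(\mathrm I-\mathsf C)^l\mathsf C(\zeta x)+(\mathrm I-\mathsf C)^{L-1}\mathsf C(Zw)-\sum_{l=1}^{L-1}(\mathrm I-\mathsf C)^{L-1-l}\mathsf C(Ze^l).\tag{14}$$

**2. The last sum is small.** Induction on $l$ gives $\|e_i^l\|\le C$ and $\|e_i^l-e_{i-1}^l\|\le C/i$ surely. It also gives $\|e_i^l\|_2\le C/\sqrt i$ for $l\ge1$. Indeed, $e_i^1$ is an average of bounded independent centered vectors, apart from the term $j=n$, and $\mathsf C$ maps the sequence $i^{-1/2}$ to at most twice itself.

Fix $l\ge1$. Up to $\mathcal O(\Lambda)$, the sum $\sum_{j\le i}Z_je_j^l$ equals $\sum_{2\le j\le i}Z_je_{j-1}^l$. The latter is a martingale with second moment at most $C\Lambda$. Therefore $\|(\mathsf C(Ze^l))_i\|_2\le C\Lambda/i$. Each further application of $\mathsf C$ costs a factor $C\Lambda$. So at position $n$, the last sum in (14) has $L^2$ norm at most $C\Lambda^L/N$.

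**3. The linear terms.** Let $c_j^l$ be the $(n,j)$ entry of $(\mathrm I-\mathsf C)^l\mathsf C$. Then $|c_n^l|\le1/n$ and $\sum_{j\le n}c_j^l=\mathbf 1\{l=0\}$. Up to $C\Lambda^L/N$ in $L^2$, the prediction error is

$$\Big\langle x,\ \sum_{j\le N}\Big[\Big(\sum_{l<L}c_j^l\Big)\zeta_jx_j+c_j^{L-1}Z_jw\Big]\Big\rangle.\tag{15}$$

For $t\in(0,1)$ and $j=\lceil tn\rceil$,

$$n(\mathsf C^{r+1})_{nj}=\sum_{j\le i_1\le\dots\le i_r\le n}\frac1{i_1\cdots i_r}\longrightarrow\frac{\log^r(1/t)}{r!},$$

and the left side is at most $(1+\log(1/t))^r$. Hence $nc^l_{\lceil tn\rceil}$ converges in $L^2(0,1)$ to

$$\sum_{r\le l}\binom lr\frac{(-1)^r\log^r(1/t)}{r!}.$$

This is the $l$-th Laguerre polynomial evaluated at $\log(1/t)$. These functions are orthonormal on $(0,1)$, which reflects the classical shift structure of the Cesàro operator (Brown et al., 1965). Consequently,

$$N\sum_{j\le N}c_j^lc_j^{l'}\longrightarrow\mathbf 1\{l=l'\}.$$

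We have $\mathbb Exx^\top=\mathrm I$, $\mathbb E\|\zeta_jx_j\|^2=d\tau^2$, $\mathbb E\|Z_jw\|^2=(d-1)\|w\|^2$ and $\mathbb E\langle\zeta_jx_j,Z_jw\rangle=0$. Taking the second moment of (15) gives the formula for $R_{\rm given}$.

**4. Averaging over orders.** The examples are i.i.d., so the remainder has the same $L^2$ norm for every fixed order. The same bound then holds for its average over orders.

In (15), averaging over orders replaces each $c_j^l$ by $\mathbf 1\{l=0\}/N+\mathcal O(N^{-2})$. Since $L\ge2$, the error of $\bar f$ is $\langle x,N^{-1}\sum_{j\le N}\zeta_jx_j\rangle$, up to $C\Lambda^L/N$ in $L^2$. Hence

$$\sqrt{R_{\rm avg}}=\tau\sqrt{d/N}+\mathcal O(\Lambda^L/N),$$

and Corollary 3.1 gives the formula for $R_\pi$. $\square$

## E Proofs for Section 3.4

*Proof of Theorem 3.4.* Use tokens $(x,y)\in\mathbb R^2$. The examples are $(0,y_a)$, with half of the labels equal to $1$ and half equal to $-1$. The query is $(q,0)$ with $q=\pm1$.

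Take one linear head with $Q(x,y)=x$, $V(x,y)=(0,y)$ and the purely positional key $K_j=s_j\in[-1,1]$, where $s_n=0$. One-hot PE provides exactly such keys. Reading out the second coordinate gives, for either mask,

$$f(\pi,q)=\frac qn\sum_{j\le N}s_jy_{\pi(j)},\qquad\bar f(q)=0.$$

(a) Take $s=(1,0,\dots,0)$.

(b) For every $\pi$, the average of $f(\pi,q)^2$ over $s\in\{\pm1\}^N$ is $N/n^2$. The same is then true after averaging over $\pi$, so some $s$ attains at least this value.

(c) Take $s\in\{\pm1\}^N$ with sum zero, and let $X=f(\sigma,1)$. The variance formula in section C.2 gives $\mathbb EX^2=N^2/(n^2(N-1))$. Averaging $J$ independent copies divides this by $J$.

(d) Property (b) of Lemma 3.1 gives $\mathbb EX^4\le C/N^2$. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(N^{-1/2}).$$

After the ReLU, the average over all orders equals $\mathbb E|X|/2$ for both $q=1$ and $q=-1$. For every single order, one of the two outputs is zero. $\square$

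*Proof of Theorem 3.5.* Lemma B.3 now holds with Lipschitz bounds on $F_i^l$ and $\Psi_i^l$ in place of derivative bounds. Steps 1 and 2 of section B.4 use nothing more. Applying (7) to a uniform permutation gives $|\bar f(q)-f^\circ(q)|\le C/\sqrt N$.

Let $\pi$ be the output of the algorithm, and put $\tilde m_i^l=\bar m_i^l+\xi_i^l\in\mathcal Y_l$. Then

$$\|m_i^l-\tilde m_i^l\|\le\frac C{n_i}\Big(1+\sum_{j\in J_i}\|\delta_j^l\|\Big).$$

Compare both $h_i^{l+1}$ and $\bar h^{l+1}_{i\pi(i)}$ with $F_i^l(\bar h^l_{i\pi(i)},\tilde m_i^l)$. By (5),

$$\|\delta_i^{l+1}\|\le C\Big(\|\delta_i^l\|+\frac{1+\sum_{j\in J_i}\|\delta_j^l\|}{n_i}+\max_a\big\|\Gamma_i^l(\bar h_{ia}^l)\xi_i^l\big\|\Big).$$

By (6) and property (c), each coordinate of $\Gamma_i^l(\bar h_{ia}^l)\xi_i^l$ is $C\Lambda/n_i$-subgaussian. There are at most $M(D+1)$ coordinates and $N$ values of $a$. The maximum therefore has $L^2$ norm at most $C\Lambda\sqrt{D\log N}/n_i$.

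Induction on $l$, using (8), now gives

$$\|\delta_i^l\|_2\le\frac{C\Lambda^l\sqrt{D\log N}}{n_i}.$$

Taking $i=n$ and $l=L$, and using that the readout is Lipschitz, completes the proof. $\square$
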